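# Universality of INVGNN: Approximating Invertible GNNs and Their Likelihoods on Graphs of All Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

Invertible Graph Neural Networks (GNNs) assign exact likelihoods to node features, and one set of weights applies to graphs of any size. The recent INVGNN model obtains invertibility from the matrix exponential of the adjacency matrix. Its known guarantee concerns distinguishing nodes, at a width that grows with the graph. We show that it is universal among stable invertible GNNs at the smallest possible width, the feature dimension $d\ge2$. If the adjacency matrix is scaled by a sufficiently small constant, a single INVGNN approximates any such network, together with its log-Jacobian, on all graphs of bounded degree simultaneously. The error is measured per node and in expectation, uniformly over input distributions that satisfy a continuity condition. We also prove that INVGNNs, stable invertible GNNs with any number of noise channels, and local bits-back codes attain the same per-node likelihoods. Consequently, INVGNNs match local Gaussian variational autoencoders and diffusion models, and they fit every dequantized local generative process on planar graphs of bounded degree. The main theorem fails for $d=1$ and for worst-case inputs.

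## 1. Introduction

Many datasets consist of vectors attached to the nodes of a sparse graph. Since GNNs share their weights across nodes, a model trained on small graphs can be run on large ones. If the network is invertible, it also defines a density for the features of each graph.

Invertible GNNs have been built from coupling layers (Liu et al., 2019), residual layers (Behrmann et al., 2019; Xu et al., 2022), differential equations (Deng et al., 2019) and exponentials of linear operators (Hoogeboom et al., 2020). The INVGNN model of Nikolentzos et al. (2026) is particularly simple. Each layer consists of an invertible affine map, an activation function and a multiplication by $\exp(\mathbf A)$. Its authors show that it can match the 1-dimensional Weisfeiler-Leman (1-WL) algorithm on graphs with at most $n$ nodes, using hidden dimension $2n+1$. However, a density model must keep the dimension of its input, and distinguishing nodes says nothing about Jacobians. This leaves open which transformations and densities the model can represent, and whether a more elaborate invertible GNN could represent more.

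In a fixed dimension, invertible networks are well understood. Coupling flows approximate diffeomorphisms and their derivatives (Teshima et al., 2020; Ishikawa et al., 2023), and related results exist for narrow perceptrons (Hwang, 2023) and equivariant flows (Bose et al., 2021). These constructions depend on the total dimension, so they do not give one network for all graph sizes. Their usual strategy, factoring the target into simple maps, also conflicts with locality, since local bijections such as shifts have no exact factorization into boundedly many layers of local gates (Kari, 1996; Gross et al., 2012). For ordinary GNNs, node identifiers yield universality at bounded size and allow local algorithms to be simulated (Loukas, 2020; Sato et al., 2021; Abboud et al., 2021; Gonon et al., 2026). Nerem et al. (2026) study their limits across sizes. These networks are free to add channels and discard information, and their Jacobians are not controlled.

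In this paper, we prove that INVGNN approximates every stable invertible GNN, including its log-Jacobian, with no additional channels and with weights that do not depend on the graph. To our knowledge, this is the first size-independent universality theorem for an invertible graph architecture. We then deduce that, on bounded-degree graphs, neither richer local layers nor latent noise can improve the best attainable per-node likelihood.

The proof translates the target into a local compression program and then compiles the program into INVGNN layers. It uses reversible computation (Bennett, 1973), bits-back coding (Hinton & van Camp, 1993), and the storage of information in low-order digits, which Koehler et al. (2021) used to avoid padding. The translation adapts the coding scheme of Ho et al. (2019), which adds Gaussian noise and uses a Cholesky factorization. We show how to carry out this scheme locally, with errors independent of the graph size, and how to execute the result inside a fixed invertible layer with as few as two channels.

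## 2. Preliminaries

### 2.1. Notation

We fix a degree bound $\Delta$. Every graph $G=(V,E)$ is finite, simple and undirected, with maximum degree at most $\Delta$. It has $n$ nodes and adjacency matrix $\mathbf A$. The ball $B_r(v)$ is the subgraph induced by the nodes within distance $r$ of $v$.

A signal $x\in\mathbb R^{V\times m}$ is also viewed as a vector with $nm$ entries. We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $\|\cdot\|_\infty$ for the largest absolute entry. The *cube* is $[0,1]^{V\times m}$, and $\gamma$ is the standard Gaussian density. No constant or asymptotic estimate below depends on the graph.

We also fix a nondecreasing function $\omega$ with $\omega(h)\to0$ as $h\to0$. A random signal $X$ in the cube is *regular* if its density $\rho$, extended by zero, satisfies
$$\|\rho(\cdot+u)-\rho\|_{L^1}\le\omega(\|u\|_\infty)$$
for every signal $u$ supported on one node. One choice of $\omega$ covers any finite collection of densities. One choice also covers all signals in the cube obtained by adding i.i.d. node noise with a fixed density to an arbitrary independent signal. This includes discrete features with uniform dequantization at a fixed mesh, however strongly they are correlated.

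### 2.2. Graph Neural Networks

A rule is *local* if, for some fixed $r$, its value at $v$ depends only on the isomorphism type of the rooted ball $B_r(v)$ and the features on it. Message passing networks are local, and so are subgraph GNNs of bounded radius.

**Definition 2.1.** A *stable invertible GNN* of width $m$ is a family $T$ of $C^1$ maps from the cube to $\mathbb R^{V\times m}$, one for each graph, with the following properties for some $L$ and every $\delta>0$:

- **(I1)** There is a local $C^1$ map $T'$ with $\|T-T'\|_\infty\le\delta$ and $\|DT-DT'\|\le\delta$ on every cube.
- **(I2)** There is a local map $S$ with $\|S(y)-x\|\le L\|y-T(x)\|+\delta\sqrt n$ for all graphs, all $x$ in the cube and all $y$.

The definition covers the usual constructions:

- local $C^1$ maps with local $C^1$ inverses, such as coupling layers;
- maps $x+g(x)$, where $g$ is a local $C^1$ uniform contraction, by fixed-point iteration;
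- flows of local $C^1$ vector fields with bounded derivatives, including $\exp(\mathbf A)$, by Picard iteration.

In each case, $S$ first clips $y$ to a box containing the range of $T$. These examples satisfy both conditions on every bounded box, and hence so do their compositions.

There are finitely many balls of each radius, and the Jacobian of a local map has boundedly many nonzero entries in each row and column. Thus (I1) makes $T$ (in $\|\cdot\|_\infty$) and $DT$ (in operator norm) bounded and uniformly continuous with respect to $\|\cdot\|_\infty$. Applying (I2) with $y=T(x')$ to both $x$ and $x'$ gives $\|x-x'\|\le L\|T(x)-T(x')\|$. After enlarging $L$, we therefore have
$$\|DT\|\le L,\qquad \|(DT)^{-1}\|\le L. \tag{1}$$

### 2.3. Change-of-variables Formula

We write $\lambda_T(x)=\log|\det DT(x)|$. The log-likelihood that $T$ assigns to $x$ is
$$\log p_T(x)=\log\gamma(T(x))+\lambda_T(x).$$
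The function $p_T$ has mass at most one, so normalizing it can only increase the likelihood. By (1), $\lambda_T/n$ is also uniformly continuous for a stable invertible GNN.

## 3. Universality of the INVGNN Model

**The model.** An INVGNN of width $d$ and scale $t>0$ is a finite composition of layers
$$\mathbf H\longmapsto\exp(t\mathbf A)\,f(\mathbf H\mathbf W+\mathbf b),$$
each with its own bias and invertible $d\times d$ matrix $\mathbf W$, followed by an invertible node-wise affine map. All layers share the scale $t$. Nikolentzos et al. (2026) define the layer with $t=1$, and rescale $\mathbf A$ by a constant in most of their experiments.

We assume that $f$ is smooth and not affine, that $f'>0$, and that $f(b)f''(b)=0$ for some $b$. Sigmoid, Tanh and every smooth non-affine bijection of $\mathbb R$ with positive derivative qualify. Unless stated otherwise, $d\ge2$.

**Theorem 3.1.** *Let $T$ be a stable invertible GNN of width $d$, and let $\varepsilon>0$. For every sufficiently small $t>0$, there is an* INVGNN *$N$ of width $d$ and scale $t$ such that, for every graph and every regular $X$,*
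$$\mathbb E\|N(X)-T(X)\|^2\le\varepsilon n,\qquad \mathbb E|\lambda_N(X)-\lambda_T(X)|\le\varepsilon n,$$
$$\mathbb E|\log p_N(X)-\log p_T(X)|\le\varepsilon n.$$

The depth and weights of $N$ depend on neither the graph nor the law of $X$.

**Local programs.** In a *program*, every node holds the same finite list of registers, each with a finite alphabet. The program is a finite sequence of steps of two kinds, and every step has a *gain*.

- **Draw.** A local rule computes a probability vector $e_v$ from the current registers. The nodes independently sample $b_v\sim e_v$ into a new register. The gain is $-\sum_v\log e_v(b_v)$.
- **Erase.** A register $b$ is removed. A local rule computes nonnegative weights $p_v(\cdot)$, of total mass at most one, from the *other* registers. The gain is $\sum_v\log p_v(b_v)$. We require $p_v(b_v)>0$ in every possible run.

Draws and erasures with point masses compute and uncompute local functions at zero gain. The input is $q=\lfloor X/\eta\rfloor$, where the mesh $\eta$ is the reciprocal of an integer. We denote the total gain by $\Gamma$. If all registers are eventually erased, $-\Gamma$ is the ideal length of a bits-back code for $q$.

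The first Proposition says that INVGNN can execute any program, with the gain appearing as its log-Jacobian.

**Proposition 3.2.** *Consider a program whose input has $d$ channels and whose final state is one register $z$ with values in $\mathbb Z^d$. Let $\eta',\varepsilon>0$. For every sufficiently small $t$, there is an* INVGNN *$N$ of width $d$ and scale $t$ with the following property. Every regular $X$ can be coupled with a run of the program, having the prescribed conditional law given $q$, so that*
$$\mathbb E\|N(X)-\eta'z\|^2\le2d\eta'^2n,\qquad \mathbb E\big|\lambda_N(X)-\Gamma-nd\log(\eta'/\eta)\big|\le\varepsilon n.$$

*Proof.* See Appendix A. □

The second says that every stable invertible GNN can be turned into a program.

**Proposition 3.3.** *Let $T$ be a stable invertible GNN of width $m$, and let $\varepsilon>0$. There are programs of arbitrarily small mesh $\eta$, ending with one register $z$ with values in $\mathbb Z^m$, such that for every regular $X$,*
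$$\mathbb E\|\eta z-T(\eta q)\|^2\le\varepsilon n,\qquad \mathbb E|\Gamma-\lambda_T(\eta q)|\le\varepsilon n.$$

*Proof.* See Appendix B. □

*Proof of Theorem 3.1.* Apply Proposition 3.3 with small error and mesh, and then Proposition 3.2 with $\eta'=\eta$. Uniform continuity of $T$ and $\lambda_T/n$ allows us to replace $\eta q$ by $X$. This proves the first two bounds with arbitrarily small constants. The third follows by the Cauchy–Schwarz inequality, because $\|T(X)\|=O(\sqrt n)$. □

**Expressive power.** The model also approximates maps that are neither invertible nor determined by 1-WL, such as triangle counts.

**Corollary 3.4.** *For every continuous local map $F$ with $d$ input and output channels and every $\varepsilon>0$, some* INVGNN *of width $d$ satisfies $\mathbb E\|N(X)-F(X)\|^2\le\varepsilon n$ for all regular $X$.*

*Proof.* Compute $z=\lfloor F(\eta q)/\eta\rfloor$, erase $q$ with uniform weights, and apply Proposition 3.2 with small $\eta'=\eta$. □

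**Proposition 3.5.** *Theorem 3.1 is false for $d=1$. For $\Delta\ge2$, it is also false if the expectation is replaced by a supremum over the cube.*

*Proof.* For $d=1$, each layer preserves or reverses the coordinatewise order, because $\exp(t\mathbf A)$ is nonnegative. An $L^2$ limit of such networks under the uniform law has the same property almost everywhere. On a single edge, $T(x)=\exp(-\mathbf A)x$ has first coordinate $x_1\cosh1-x_2\sinh1$, so it is not such a limit.

For the second claim, let $T$ add the number of triangles containing $v$ to the first feature of $v$. At $x=0$, an INVGNN gives the same output at every node of every 2-regular graph. The outputs of $T$ on a triangle and a hexagon differ by one. □

**Complexity and scope.** Our results concern representation. We give no useful bound on the depth or conditioning of $N$, although both are independent of $n$. The scale $t$ depends on the target and the accuracy, and we do not prove universality at $t=1$.

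## 4. Consequences for Density Estimation

### 4.1. Noise Channels and Compression

Padding a flow with noise is a common way to enlarge it (Huang et al., 2020). We compare three classes of models for $d$-dimensional node features, each with its own *score*:

- **(a)** INVGNNs of width $d$, with score $\mathbb E\log p_N(X)$;
- **(b)** stable invertible GNNs of any width $m\ge d$, with score $\mathbb E\log p_T(X,Y)$, where $Y$ is independent and uniform on $[0,1]^{V\times(m-d)}$;
- **(c)** programs that erase all their registers, with score $\mathbb E\Gamma-nd\log\eta$.

The score in (b) is the evidence lower bound (ELBO) of the padded flow.

**Theorem 4.1.** *For every model in one of these classes and every $\varepsilon>0$, each of the other classes contains a model whose score differs by at most $\varepsilon n$, on all graphs and for all regular $X$.*

*Proof.* Class (a) is contained in class (b).

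Given $T$ in (b), the pair $(X,Y)$ is regular with modulus $\omega(h)+2mh$. Draw $\lfloor Y/\eta\rfloor$, with gain $-n(m-d)\log\eta$, and run the program of Proposition 3.3. Then erase $z_v$, using the Gaussian mass of $\eta(z_v+[0,1]^m)$ as its weight. The last gain is $nm\log\eta+\log\gamma(\eta z)$, up to an expected error $O(\eta n)$. Adding the three gains gives the score of $T$ with arbitrarily small error per node.

Given a program in (c), append a draw of $z_v\in\mathbb Z^d$ with probabilities proportional to $\gamma(\eta'z_v)$ on $\|z_v\|_\infty\le\eta'^{-2}$. As $\eta'\to0$, its gain is
$$-\log\gamma(\eta'z)-nd\log\eta'+o(1)\,n,$$
and $\mathbb E\|\eta'z\|^2=O(n)$. The network of Proposition 3.2 then satisfies $\mathbb E|\log\gamma(N(X))-\log\gamma(\eta'z)|=O(\eta'n)$. The Gaussian terms cancel in $\log p_N(X)$, leaving $\Gamma-nd\log\eta$ and an arbitrarily small expected error per node. □

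### 4.2. Variational Autoencoders and Diffusion Models

Consider a model with $x^0=X$, finitely many latent signals $x^1,\dots,x^K$, and a standard Gaussian prior on $x^K$. Its encoder and decoder are
$$x^k\sim\mathcal N(a_k(x^{k-1}),\sigma_k^2\mathbf I),\qquad x^{k-1}\sim\mathcal N(b_k(x^k),\tau_k^2\mathbf I),$$
where $\sigma_k,\tau_k>0$ and $a_k,b_k$ are local $C^1$ maps with bounded derivatives. Diffusion models with such denoisers are a special case.

**Corollary 4.2.** *For every such model and every $\varepsilon>0$, some* INVGNN *of width $d$ has expected log-likelihood within $\varepsilon n$ of the model's expected ELBO, on all graphs and for all regular $X$.*

*Proof.* Write $x^k=a_k(x^{k-1})+\sigma_k\xi^k$. Let $T_0$ send $(X,\xi)$ to $x^K$ and the residuals $(x^{k-1}-b_k(x^k))/\tau_k$. This map is local and uniformly Lipschitz, has a local $C^1$ inverse, and has constant Jacobian determinant. The expected ELBO is $\mathbb E[\log p_{T_0}(X,\xi)-\log\gamma(\xi)]$.

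Substitute $\xi_\beta=\Phi^{-1}(\beta+(1-2\beta)Y)$ entrywise, where $\Phi$ is the Gaussian distribution function. This gives a model in (b) with score
$$\mathbb E[\log p_{T_0}(X,\xi_\beta)-\log\gamma(\xi_\beta)]+n(m-d)\log(1-2\beta).$$
As $\beta\to0$, each entry of $\xi_\beta$ converges in $L^2$ to a standard Gaussian. By the Lipschitz bound, the score per node converges uniformly to the ELBO per node. Apply Theorem 4.1. □

### 4.3. Approximating the True Density

A class of graphs is *hyperfinite* if, for every $\delta>0$, there is an $R$ such that each member splits into components of at most $R$ nodes after deleting at most $\delta n$ edges. Bounded-degree graphs that exclude a fixed minor, including planar graphs, form such a class (Alon et al., 1990).

**Corollary 4.3.** *In each of the following settings, for every $\varepsilon>0$, one* INVGNN *of width $d$ satisfies $\mathbb E\log(\rho_G(X)/p_N(X))\le\varepsilon n$ for all graphs $G$ in the class, where $X\sim\rho_G$.*

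1. *The class is a finite set of connected graphs, and the $\rho_G$ are continuous densities on the cube that are preserved by graph isomorphisms.*
2. *The class is hyperfinite and $X=\eta(q+U)$. Here $q_v\in\{0,\dots,1/\eta-1\}^d$ is a fixed measurable local function of i.i.d. latent node variables, and $U$ is independent and uniform on the cube.*

*Proof.* We predict the nodes in a random order, as in the percolative entropy of Austin & Podder (2018). By Lemma B.1, we can erase $q_v$ using its true conditional law given the earlier nodes of $B_R(v)$, mixed with a small multiple of the uniform law. In both settings, this is a local rule for large $R$. Up to an arbitrarily small error per node, $-\mathbb E\Gamma$ is at most the average over orders of
$$\sum_vH\big(q_v\mid q_u:u<v,\ u\in B_R(v)\big). \tag{2}$$

In the first setting, let every ball cover its graph. Then (2) equals $H(q)$, and $H(q)+nd\log\eta\to-\mathbb E\log\rho_G(X)$ as $\eta\to0$.

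In the second, take $R$ from the definition of hyperfiniteness. Then (2) is at most $\sum_PH(q_P)$, summed over the components $P$. Let $r$ be the radius of the generator. All but $O(\delta n)$ nodes have their $r$-ball inside their own component, and the features of these nodes are independent across components. Hence $\sum_PH(q_P)\le H(q)+O(\delta n)$, with a constant independent of $R$. Here $H(q)+nd\log\eta=-\mathbb E\log\rho_G(X)$ exactly.

Theorem 4.1 completes both cases. □

## 5. Conclusion

On bounded-degree graphs and regular inputs, the INVGNN layer suffices to approximate every stable invertible GNN and its likelihood. It needs no channels beyond those of the input, and one network serves all graph sizes. Its attainable per-node likelihoods are exactly those of local bits-back compression. Whether the same holds at a fixed scale, and how many layers are needed, remain open.

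## A. Proof of Proposition 3.2

We work with two kinds of gates. A *node gate* applies, at every node, the time-one map of a smooth, possibly time-dependent vector field on $\mathbb R^d$ with a globally defined flow. A *message gate* is specified by a smooth function $g$ and changes only the first channel:
$$x_{v,1}\longmapsto x_{v,1}+\sum_{u\sim v}g(x_{u,2})-g'(x_{v,2})\sum_{u\sim v}x_{u,2}. \tag{3}$$
Its determinant is one, and its inverse is the gate for $-g$. A *circuit* is a finite composition of gates.

We need four Lemmas. The first two show that INVGNNs approximate circuits. The third shows that circuits manipulate registers, and the fourth supplies randomness. The first uses the Lie bracket method of control theory, as in Cuchiero et al. (2020).

**Lemma A.1.** *The map of $\mathbb R^d$ applied by a node gate is a $C^1$ limit, on compact sets, of compositions of invertible affine maps and coordinatewise applications of $f$.*

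*Proof.* Call a smooth autonomous field *good* if each of its forward and backward flow maps can be approximated in this way on compact subsets of its domain.

Suppose that approximable maps satisfy $\chi_s=\mathrm{id}+sY+o(s)$ in $C^1$ on compact sets. Then $\chi_{\tau/k}^k$ converges in $C^1$ to the time-$\tau$ flow of $Y$, by convergence of Euler's method for the tangent maps. Applying this to products and commutators of flows shows that the good fields form a Lie algebra. By continuous dependence of flows on their fields, this algebra contains every smooth local $C^1$ limit of its elements. It also contains all affine fields and is invariant under permutations of coordinates.

Choose $b$ with $f''(b)\ne0$. The map
$$x_i\longmapsto\frac{f(b+\theta_ix_i)-f(b)}{\theta_if'(b)},\qquad\theta_1=\pm s,\quad\theta_i=s^2\ \ (i>1),$$
equals $\mathrm{id}\pm s\frac{f''(b)}{2f'(b)}x_1^2e_1+O(s^2)$ in $C^1$. Hence $x_1^2\partial_1$ is good.

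Let $j>1$, and let $\mu$ be a monomial in $x_2,\dots,x_d$. The identities
$$[x_j\partial_1,x_1^2\partial_1]=2x_1x_j\partial_1,\qquad[\mu\partial_1,x_1x_j\partial_1]=\mu x_j\partial_1,\qquad[\mu\partial_1,x_1^2\partial_1]=2x_1\mu\partial_1$$
show inductively that $\mu\partial_1$ and $x_1\mu\partial_1$ are good. By symmetry, so are $x_1^k\partial_2$ and $x_1^{k-1}x_2\partial_2$. For $k\ge2$,
$$x_1^k\partial_1=[x_1^k\partial_2,x_2\partial_1]+kx_1^{k-1}x_2\partial_2,\qquad[x_1\mu\partial_1,x_1^k\partial_1]=(k-1)x_1^k\mu\partial_1.$$
Thus all polynomial fields are good, and so are all smooth fields. A time-dependent field is handled by freezing it on short time intervals. □

**Lemma A.2.** *Let $\Psi$ be a circuit and let $B,\varepsilon>0$. For every sufficiently small $t$, some* INVGNN *$N$ of scale $t$ satisfies*
$$\|N(x)-\Psi(x)\|_\infty+\tfrac1n|\lambda_N(x)-\lambda_\Psi(x)|\le\varepsilon$$
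*on all graphs and for all $\|x\|_\infty\le B$.*

*Proof.* All limits in this proof are in the displayed sense, for every $B$. Consider gates, smooth node-wise maps with nonsingular derivative, and the operators $e^{s\mathbf A}$. For each of them, the output and the log-Jacobian per node are bounded and uniformly continuous on bounded sets, uniformly in the graph. We may therefore approximate a finite composition of such maps one factor at a time.

Let $\phi_s$ be the node gate $x\mapsto x+g(x_2)e_1/s$. Write $x^1,x^2\in\mathbb R^V$ for the first two channels. The first channel of $\phi_s^{-1}\circ e^{s\mathbf A}\circ\phi_s$ is
$$e^{s\mathbf A}x^1+\frac{e^{s\mathbf A}g(x^2)-g(e^{s\mathbf A}x^2)}{s},$$
and the other channels are multiplied by $e^{s\mathbf A}$. Since $\|\mathbf Ax\|_\infty\le\Delta\|x\|_\infty$, this map converges to (3) as $s\downarrow0$. Its determinant is one, because $\operatorname{tr}\mathbf A=0$.

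By Lemma A.1, it remains to approximate a fixed composition of affine maps, activations and operators $e^{s\mathbf A}$ with $s>0$. Each activation can be followed by $e^{t\mathbf A}$, which tends to the identity as $t\to0$.

To obtain $e^{s\mathbf A}$, choose $b$ with $f(b)f''(b)=0$. Put $c=f(b)/f'(b)$, and define $r_\theta$ by $f(b+\theta x)=f(b)+\theta f'(b)(x+r_\theta(x))$. One layer followed by an affine map computes
$$\mathcal L_\theta(x)=\frac{e^{t\mathbf A}f(b+\theta x)-f(b)}{\theta f'(b)}=e^{t\mathbf A}(x+r_\theta(x))+\frac c\theta(e^{t\mathbf A}-\mathbf I)\mathbf 1.$$
Take $\theta=t^2$ if $f(b)=0$. Otherwise $f''(b)=0$, and we take $\theta=t^{3/4}$. In both cases, $r_{\pm\theta}$ and their derivatives are $O(t^{3/2})$ on bounded sets, and the last term is $O(t^{1/4})$. Consequently,
$$\mathcal L_{-\theta}(\mathcal L_\theta(x))=e^{2t\mathbf A}x+\frac c\theta(e^{t\mathbf A}-\mathbf I)^2\mathbf 1+O(t^{3/2})=e^{2t\mathbf A}x+O(t^{5/4}),$$
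with log-Jacobian $O(t^{3/2}n)$. Repeat this pair $\lfloor s/(2t)\rfloor$ times. Each error is amplified by at most $e^{s\Delta}$, so the result converges to $e^{s\mathbf A}$. Merging consecutive affine maps gives an INVGNN. □

To store registers, we assign to the possible node states pairwise disjoint translates of $[0,1]^d$, called *cells*. A signal *encodes* a state if every node lies in the corresponding cell. A *WL rule* is a function of the 1-WL color after a fixed number of rounds, where the initial colors are the registers that the rule may read.

**Lemma A.3.** *(i) Given two equally long finite lists of pairwise disjoint closed axis-parallel boxes with nonempty interiors, some node gate maps each box of the first list affinely onto its counterpart, by a positive diagonal scaling and a translation.*

*(ii) On encoded signals, a circuit can append the value of a WL rule, with log-Jacobian zero.*

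*(iii) Suppose that a WL rule gives positive erasure weights of total mass less than one. On encoded signals, a circuit can perform the erasure, with log-Jacobian $\sum_v\log p_v(b_v)$.*

*Proof.* For (i), shrink the boxes to small cubes about their centers. Since $d\ge2$, the centers can be moved to their destinations without collisions. Then expand the cubes to the target boxes. Cutting off the velocity fields near the moving boxes gives the required vector field.

We next implement one round of 1-WL. Write the state as $(a,b)$, where the color $a$ is a nonnegative integer and $b$ contains the registers that are not read. Number these pairs. By (i), we may put the cell of pair number $i$ at $2ie_2+[0,1]^d$. Choose $g$ equal to $2(\Delta+1)^a$ near the corresponding interval $[2i,2i+1]$. Since $g'=0$ there, the gate (3) translates node $v$ by
$$2\sum_{u\sim v}(\Delta+1)^{a_u}e_1.$$
This sum determines the multiset of neighboring colors. The translated cells thus encode the refined color together with $b$. Repeating the construction performs any number of rounds, using only translations of cells onto cells. The inverse circuit removes the refined colors, whatever the values of $b$.

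For (ii), refine the colors and translate each cell to the cell that also records the rule's value. Then apply the inverse refinement circuit for the enlarged list of registers.

For (iii), refine using all registers other than $b$. For each resulting color $\tau$, map the cells $(\tau,b)$ affinely onto disjoint closed slabs inside the cell of $\tau$, with volumes $p(b\mid\tau)$. The slabs fit because their total volume is less than one. Then apply the inverse refinement circuit for the remaining registers. Only the slab maps change volume. □

**Lemma A.4.** *Let $X$ be regular with $m$ channels, and divide $[0,1]^m$ into cubes of side $h$.*

*(i) Replacing $X_v$ by a uniform point of its own cube changes the joint density by at most $2^m\omega(h)$ in $L^1$.*

*(ii) The probability that a given entry of $X$ lies within $\beta$ of a given number tends to zero uniformly as $\beta\to0$.*

*(iii) Divide each cube into slabs whose relative volumes form a probability vector $\pi$, and let $u_v$ index the slab containing $X_v$. There are i.i.d. variables $u'_v\sim\pi$, jointly independent of the list of cubes occupied by the nodes, with $\Pr(u_v\ne u'_v)\le2^m\omega(h)$.*

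*Proof.* The change in (i) is at most $h^{-m}\int_{[-h,h]^m}\omega(\|u\|_\infty)\,du$.

For (ii), take $k$ disjoint translates of the strip, with shifts at most $2k\beta$. Regularity bounds its probability by $1/k+\omega(2k\beta)$.

For (iii), enumerate the nodes. By (i), the conditional law of $u_v$, given all the cubes and the earlier $u$'s, is on average within $2^m\omega(h)$ of $\pi$. Couple it maximally with $\pi$, using fresh randomness. The resulting $u'_v$ has law $\pi$ conditionally on the cubes and on all earlier variables, which proves independence. □

We now prove the Proposition. Each of the following steps introduces an arbitrarily small error per node, in mean square for the output and in mean absolute value for the gain. The parameters are chosen in the order in which they appear.

**Step 1: moving the draws to the start.** A draw uses only finitely many probability vectors $e^1,\dots,e^k$. At the start of the program, draw independent symbols $y^i\sim e^i$ at each node. At the time of the original draw, a node with $e_v=e^j$ computes $b_v=y^j$. It then erases the tuple $y$ with weight
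$$\mathbf 1\{y^j=b_v\}\prod_{i\ne j}e^i(y^i).$$
The net gain is still $-\log e^j(b_v)$. We may therefore assume that the program consists of one initial i.i.d. draw, followed by computations and erasures.

Next, replace every vector $p$ of erasure weights by $(1-2\delta)p+\delta\cdot\mathrm{uniform}$. All weights become positive, with total mass less than one. Only finitely many positive weights were in use, so the gain changes little when $\delta$ is small.

**Step 2: passing to WL rules.** Add a uniform name from $\{1,\dots,M\}$ to the initial draw, and erase it last with weight $(1-\delta)/M$. The two gains add up to $\log(1-\delta)$ per node.

The color of $v$ after $r+1$ rounds of 1-WL determines its labeled unfolding tree of that depth. If the names in $B_{r+1}(v)$ are distinct, identifying equal names in this tree recovers the labeled ball $B_r(v)$. Thus each rule of radius $r$ agrees with a WL rule whenever these names are distinct. On colors not covered by this case, use any value of the original rule.

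There is a radius $R_0$, independent of $M$, such that this replacement preserves the output and gain at $v$ unless a name is repeated in $B_{R_0}(v)$. That event has probability $O(1/M)$. Outputs and net gains are bounded independently of $M$, so a large $M$ makes the error small. Let $\pi$ be the law of the complete initial symbol, restricted to its support.

**Step 3: reading the input.** Choose $h$ with $\eta/h$ an integer. Divide $[0,1]^d$ into cubes of side $h$, and cut each cube along the first axis into slabs of relative volumes $\pi(u)$. The resulting box containing $X_v$ has an index $(q_v,o_v,u_v)$, where $o_v$ locates its $h$-cube inside its $\eta$-cube.

Run the program with initial symbols $u$. By Lemma A.4(iii), this run can be coupled with a genuine run that uses $u'$. The program's radius and its bounds on outputs and gains do not depend on $h$. A small $h$ therefore makes the discrepancy small.

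**Step 4: constructing the circuit.** Each box is a product of an interval, numbered $j$, and a $(d-1)$-dimensional cube, numbered $j'$. Let $\iota_0$ translate it by $3j'e_1+3je_2$. The closures of the translated boxes are disjoint. By Lemma A.3, a circuit $\Psi$ can do the following:

1. Map each translated box onto a cell, contributing $-d\log h-\log\pi(u_v)$ to the log-Jacobian.
2. Erase $o_v$ with weight $(1-\delta)(h/\eta)^d$.
3. Perform the computations and erasures of the program.
4. Map the cell of $z_v$ onto $\eta'(z_v+[0,1-\delta]^d)$.

The terms $-\log\pi(u_v)$ are exactly the gain of the initial draw. Hence, for the run that uses $u$,
$$\|\Psi(\iota_0X)-\eta'z\|_\infty\le\eta',\qquad\lambda_\Psi(\iota_0X)=\Gamma+nd\log(\eta'/\eta)+O(\delta n). \tag{4}$$

**Step 5: removing the discontinuity.** The map $\iota_0$ is a composition of two shears by step functions. The first adds $3j(x_1)$ to $x_2$. The second adds $3j'$ to $x_1$, where $j'$ is determined by $x_2\bmod3$ and $x_3,\dots,x_d$.

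Mollify both step functions at scale $\beta$. This gives a composition $\iota_\beta$ of two node gates, with determinant exactly one. Its image of the cube is bounded independently of $\beta$, and it agrees with $\iota_0$ at nodes whose features are farther than $\beta$ from all the grid hyperplanes.

The circuit $\Psi$ does not depend on $\beta$. Its output is local, and its log-Jacobian is a sum of local terms that are bounded on bounded inputs. By Lemma A.4(ii), replacing $\iota_0$ by $\iota_\beta$ in (4) causes an expected error per node that tends to zero with $\beta$. Applying Lemma A.2 to $\Psi\circ\iota_\beta$ completes the proof. □

## B. Proof of Proposition 3.3

We first establish two Lemmas. An order on $V$ is always extended lexicographically to the entries $i\in V\times\{1,\dots,m\}$.

**Lemma B.1.** *Let a register $k$ have $m$ entries per node. Suppose that, for every order, a local rule assigns positive weights $p_i(\cdot)$ of total mass at most one to each entry. The rule may read the other registers, the relative order of nearby nodes, and the nearby entries $k_j$ with $j<i$. Then, for every $\varepsilon>0$, a program can erase $k$ with gain $\sum_i\log p_i(k_i)$, up to an expected absolute error $\varepsilon n$. The order in this sum is random and independent of the initial state.*

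*Proof.* Draw uniform labels from $\{1,\dots,M\}$. Order the nodes by label, breaking ties in any fixed way for the analysis. Replace $k$, at zero gain, by $Mm$ registers. At node $v$, register $(\ell,a)$ holds $k_{v,a}$ if $v$ has label $\ell$, and a blank otherwise.

Erase these registers in decreasing order. Blanks are erased at zero gain. If the labels in the ball read by the rule are distinct, all the required earlier entries are still present, and we use $p_i$. Otherwise we use uniform weights. Finally, erase the labels uniformly, which cancels the gain from drawing them.

A given ball has repeated labels with probability $O(1/M)$. The weights range over a finite set of positive numbers that does not depend on $M$. The expected error is therefore $O(n/M)$. □

The next Lemma gives a sparse Cholesky approximation in the spirit of Vecchia (1988). It uses polynomial approximation of inverses, as in Demko et al. (1984).

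**Lemma B.2.** *For every $0<\alpha<1/(2L)$, there are $R$ and $D\ge1$ with the following property. Given a graph, an order and a point $x$ of the cube, put $\mathbf J=DT(x)$. Let $\mathbf U$ be lower triangular with positive diagonal and $\mathbf U^\top\mathbf U=\mathbf J^\top\mathbf J$. Then $\mathbf U_{ii}\in[1/L,L]$, and there is a lower triangular $\tilde{\mathbf U}$ such that:*

1. *each row of $\tilde{\mathbf U}-\mathbf U$ has norm at most $\alpha$, and $\|\tilde{\mathbf U}\|\le D$;*
2. *the rows belonging to $v$ are supported in $B_R(v)$, and are determined by this ball and the restrictions of $x$ and the order to it.*

*Proof.* Let $\mathbf M=(\mathbf J^\top\mathbf J)^{-1}$, and let $\mathbf M_i$ be its principal submatrix on the entries $j\le i$. These matrices have spectra in $[L^{-2},L^2]$. Since $\mathbf U\mathbf M=\mathbf U^{-\top}$ is upper triangular, row $i$ of $\mathbf U$, written as a column $u_i$, satisfies $\mathbf M_iu_i=e_i/\mathbf U_{ii}$. Hence
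$$\mathbf U_{ii}^2=(\mathbf M_i^{-1})_{ii},\qquad u_i=\frac{\mathbf M_i^{-1}e_i}{\sqrt{(\mathbf M_i^{-1})_{ii}}}.$$
This proves the bound on the diagonal.

In the formula for $u_i$, replace $\mathbf J$ by the Jacobian of a local approximation from (I1). Replace both matrix inversions by a polynomial that approximates the reciprocal function on $[L^{-2}/2,2L^2]$. By the spectral theorem, the resulting errors in operator norm can be made arbitrarily small, uniformly in the graph and the order. We obtain rows with error at most $\alpha$.

These rows are local, because they involve products of boundedly many local matrices. Their entries are bounded, and every row and column of $\tilde{\mathbf U}$ has boundedly many nonzero entries. This bounds its operator norm. □

We now construct the program. It draws a noisy copy of the output, and uses this copy to erase first the fine digits and then the coarse digits of the input.

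The constant $C$ depends only on $T$, $m$ and $\Delta$. Choose a small $\alpha$, and take $D$ from Lemma B.2. Then choose a large integer $s\ge D/\alpha$, a large integer $\Lambda\ge s^2$, and finally a small $\eta$ such that $\kappa=\Lambda\eta$ is the reciprocal of an integer. Split the input as
$$q=\Lambda c+k,\qquad0\le k_i<\Lambda,$$
and put $\mathbf J=DT(\kappa c)$. By (I1), there is a local $T'$ with $\|T'-T\|_\infty\le\eta$.

**Step 1: drawing the output.** Draw
$$z=\lfloor T'(\eta q)/\eta\rfloor+\xi,$$
where the $\xi_i$ are independent integers in $[-s^2,s^2]$, with probabilities proportional to $e^{-\xi_i^2/(2s^2)}$. They are centered and have variance at most $Cs^2$. Comparing the normalizing sum with a Gaussian integral gives the gain
$$\frac{\|\xi\|^2}{2s^2}+nm\log(\sqrt{2\pi}\,s)+O(n/s). \tag{5}$$
Moreover,
$$\|\eta z-T(\eta q)\|_\infty\le\eta(s^2+2), \tag{6}$$
which proves the first bound of the Proposition for small $\eta$.

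**Step 2: erasing the fine digits.** Let $y=z-T'(\kappa c)/\eta$. For small $\eta$, the Jacobian of $T$ varies by at most $1/\Lambda$ along the segment from $\kappa c$ to $\eta q$. Integrating along this segment gives
$$\|y-\mathbf Jk-\xi\|\le C\sqrt n,\qquad\|y\|\le C\Lambda\sqrt n.$$
Polynomial approximation of $(\mathbf J^\top\mathbf J)^{-1}\mathbf J^\top$, as in Lemma B.2, gives a matrix $\mathbf K$ of bounded range, locally determined by $c$, with $\|\mathbf K-\mathbf J^{-1}\|\le1/\Lambda$. Thus $w=\mathbf Ky-k$ satisfies
$$\|w-\mathbf J^{-1}\xi\|\le C\sqrt n. \tag{7}$$

Apply Lemma B.2 at the point $\kappa c$. Since $\tilde{\mathbf U}$ is lower triangular, $(\tilde{\mathbf U}w)_i=\tilde{\mathbf U}_{ii}(\mu_i-k_i)$, where $\mu_i$ is a local function of $c$, $z$, the order and the earlier entries of $k$. Erase $k$ by Lemma B.1, with error at most $\alpha n$ and weights
$$p_i(k_i)=\frac{\exp\big(-\tilde{\mathbf U}_{ii}^2(k_i-\mu_i)^2/(2s^2)\big)}{1+\sqrt{2\pi}\,s/\tilde{\mathbf U}_{ii}}.$$
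Their total mass is at most one, since the sum of a nonnegative unimodal function over the integers is at most its maximum plus its integral. Adding $\sum_i\log p_i(k_i)$ to (5) gives
$$\frac{\|\xi\|^2-\|\tilde{\mathbf U}w\|^2}{2s^2}+\sum_i\log\tilde{\mathbf U}_{ii}+O(n/s). \tag{8}$$
The middle term is within $C\alpha n$ of $\sum_i\log\mathbf U_{ii}=\log|\det\mathbf J|$.

To bound the first term, write
$$\tilde{\mathbf U}w-\mathbf U\mathbf J^{-1}\xi=(\tilde{\mathbf U}-\mathbf U)\mathbf J^{-1}\xi+\tilde{\mathbf U}(w-\mathbf J^{-1}\xi).$$
The matrices depend only on $c$ and the order, so they are independent of $\xi$. The squared Frobenius norm of $(\tilde{\mathbf U}-\mathbf U)\mathbf J^{-1}$ is at most $L^2\alpha^2nm$. Together with (7), this yields
$$\mathbb E\|\tilde{\mathbf U}w-\mathbf U\mathbf J^{-1}\xi\|^2\le C(\alpha^2s^2+D^2)n\le C\alpha^2s^2n.$$
The matrix $\mathbf U\mathbf J^{-1}$ is orthogonal. By the Cauchy–Schwarz inequality, the first term of (8) therefore has expected absolute value at most $C\alpha n$. The gains of Steps 1 and 2 thus add up to $\lambda_T(\kappa c)$, with expected absolute error at most $C\alpha n$.

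**Step 3: erasing the coarse digits.** Take $S$ from (I2) with $\delta=\eta$. Put $\hat x=S(\eta z)$ and $\hat c=\lfloor\hat x/\kappa\rfloor$, which are local functions of $z$. By (6), the numbers $a_i=|\hat x_i-\eta q_i|/\kappa$ satisfy
$$\sum_ia_i\le Cs^2n/\Lambda.$$
Let $\theta=\Lambda^{-1/2}$. We always have $|\hat c_i-c_i|\le a_i+1$. If $a_i<\theta$, this difference is at most one, and it vanishes when $k_i/\Lambda\in[\theta,1-\theta]$. Hence
$$|\hat c_i-c_i|\le(1+1/\theta)a_i+\mathbf 1\{k_i/\Lambda\notin[\theta,1-\theta]\}.$$
By Lemma A.4(i), the last event has probability at most $2\theta+2/\Lambda+2^m\omega(\kappa)$. For small $\eta$, it follows that $\mathbb E\sum_i|\hat c_i-c_i|\le Cs^2\theta n$.

Erase $c$, using for each entry the weights
$$\frac{1-\theta}{1+\theta}\,\theta^{|c_i-\hat c_i|},$$
which sum to one over the integers. The expected absolute gain is at most $Cs^2\theta\log(1/\theta)\,n$. This is less than $\alpha n$ when $\Lambda$ is large.

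Only the register $z$ remains. For small $\eta$, uniform continuity gives $|\lambda_T(\kappa c)-\lambda_T(\eta q)|\le\alpha n$. Altogether, $\mathbb E|\Gamma-\lambda_T(\eta q)|\le C\alpha n$, and taking $\alpha\le\varepsilon/C$ completes the proof. □
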